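# Sharp Coverage Rates for Unsupervised Conformal Calibration with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction can be calibrated on unlabeled instances by giving them label weights that minimize a kernel discrepancy to the training samples. The available guarantee for this method is an upper bound, which has been read as a coverage gap of order $n^{-1/2}$ for smooth scores. This paper determines the actual rate for Gaussian kernels in one-dimensional binary problems with an ideal score. The rate is set by the instances that are easiest to classify. If the label noise vanishes at the edge of the support like a power $\beta$ of the distance, the gap has exact order $n^{-1/(4\beta+2)}$. If the labels are noiseless on an interval, the order is $1/\log n$. With a binding loss constraint the order is $\log\log n/\log n$, and the existing bound is attained up to a constant. Tuning the bandwidth does not in general restore the rate $n^{-1/2}$.

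## 1 Introduction

Split conformal prediction with $n$ labeled calibration samples misses its target coverage by $O(n^{-1/2})$ [2]. Mazuelas [1] showed how to dispense with the calibration labels. His method weights the possible labels of each calibration instance so as to minimize the maximum mean discrepancy (MMD) to the training samples. Its coverage gap is bounded by a trade-off between the error and the norm of a kernel approximation to the prediction sets. The discussion in [1] interprets this bound as a rate $n^{-1/2}$, with a constant that is large only for rough scores.

To our knowledge, no lower bound is available for this method. The closest analyses concern kernel mean matching under covariate shift [3]. Yu and Szepesvári [4] prove upper bounds that become logarithmic for Gaussian kernels and nonsmooth targets, and [5] bounds conformal coverage errors through a similar approximation argument. Such bounds leave open whether a slow rate comes from the method or from its analysis. Other uses of unlabeled calibration data [6, 7] rely on pseudo-labels and do not minimize an MMD.

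This paper gives matching upper and lower bounds for the method of [1]. For example, let $X$ be uniform on $[0,1]$, let the positive label have probability $X$, and build the score from the true conditional probabilities. The coverage gap then has exact order $n^{-1/6}$. The contributions are the following.

- We obtain the exact order of the gap for every fixed bandwidth. It ranges from $n^{-1/2}$ to $1/\log n$ as the labels become less noisy, and the lower bounds include undercoverage (Theorem 1).
- We show that the gap is at least of order $1/\log n$ for two Gaussian classes with the Bayes score (Theorem 2).
- We show that the bound of [1] is attained up to a constant, at order $\log\log n/\log n$, under a loss constraint of the kind used in its experiments (Theorem 3).
- We give a distribution for which the best candidate bandwidth has gap $\Omega(n^{-2/5})$. On a fine grid, the bandwidth selected as in [1] has gap $\Omega(1/\log n)$ (Theorem 4).

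The proofs build on several earlier ideas. Extremal solutions of bounded moment problems are classically two-valued with few sign changes [8]. Positive quadrature rules are commonly derived from sampling inequalities by duality [9]. Sign changes of Gaussian kernel expansions are used in [10] to study MMD optimization, and the blow-up of interpolation norms for smooth kernels is studied in [11].

*Notations:* $Pf$ is the integral of $f$ under $P$, and $\mathbb I\{\cdot\}$ is the indicator function. The positive constants $c,C$ may change between occurrences. They may depend on the data distribution, on a tolerance $\varepsilon$, and on the bandwidth when it is fixed, but never on $n$.

## 2 Preliminaries and kernel-based unsupervised calibration

Instances are real and labels are in $\{-1,1\}$. The data $\mathcal D$ consist of training samples $(\tilde X_i,\tilde Y_i)$ and calibration instances $X_i$ with hidden labels $Y_i$, for $i\le n$. All pairs are i.i.d. from $P$. The two sample sizes are equal, as in the experiments of [1], and the empirical distributions are denoted by $\tilde P_n$ and $P_n$.

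We use the separable kernel $K_0(x,x')\mathbb I\{y=y'\}$, where $K_0(x,x')=e^{-a(x-x')^2/2}$ and $a=\sigma^{-2}$ for a bandwidth $\sigma$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_0$, with norm $\|\cdot\|$. Write the label weights as $w_i(\pm1)=(1\pm u_i)/2$, and set

$$\nu=\frac1n\sum_i\tilde Y_i\delta_{\tilde X_i}-\frac1n\sum_iu_i\delta_{X_i},\qquad g=\int K_0(s,\cdot)\,d\nu(s).$$

The squared MMD equals $\|g\|^2/2$ plus a term that does not depend on $u$. Hence the weights of [1] are the almost surely unique solution of

$$\min_{u\in[-1,1]^n}\|g\|.\tag{1}$$

The method can also constrain the weighted loss of a classifier. For the logistic loss $\ell(x,y)=\log(1+e^{-yx})=\log(2\cosh(x/2))-yx/2$, the constraint is

$$\frac1n\sum_{i,y}w_i(y)\ell(X_i,y)\le L\iff\frac1n\sum_iu_iX_i\ge b,\tag{2}$$

where $b=2P_n\log(2\cosh(x/2))-2L$. We impose (2) only where stated. The optimality conditions provide a multiplier $\lambda\ge0$, equal to zero without (2), such that

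$$u_i=\operatorname{sign}\big(g(X_i)+\lambda X_i\big)\quad\text{whenever }g(X_i)+\lambda X_i\ne0.\tag{3}$$

The score is $S(x,y)=\varphi(-yx)$ for a continuous, strictly increasing $\varphi$. The prediction set is therefore $\mathcal C(x)=\{y:-yx\le\hat t\}$, where

$$\hat F(t)=\frac1n\sum_{i,y}w_i(y)\mathbb I\{-yX_i\le t\},\qquad\hat t=\inf\{t:\hat F(t)\ge(1-\alpha)(1+1/n)\}.$$

With $F(t)=\mathbb P\{-YX\le t\}$, the signed coverage gap is

$$\Gamma(\alpha)=\mathbb P\{Y\in\mathcal C(X)\mid\mathcal D\}-(1-\alpha)=F(\hat t)-(1-\alpha).$$

Theorem 2 of [1] applies when the true labels are feasible. It bounds $\Gamma(\alpha)$ on each side by $G(\alpha)+O(\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$, where

$$G(\alpha)=\min_{f_1,f_{-1}\in\mathcal H}\ \frac1n\sum_{i,y}\big|\mathbb I\{y\in\mathcal C(X_i)\}-f_y(X_i)\big|+C_\delta\sqrt{\frac{\|f_1\|^2+\|f_{-1}\|^2}{n}}\tag{4}$$

and $C_\delta=2\sqrt2\,(1+\sqrt{\log(2/\delta)})$. We keep $\delta$ fixed in (4).

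## 3 Coverage gap for a fixed bandwidth

### 3.1 Data distributions

Let $\eta(x)=\mathbb E\{Y\mid X=x\}$ be continuous, odd, nondecreasing, and positive for $x>0$. We consider three models.

- **Model $M_\beta$, for $0\le\beta<\infty$.** $X$ is uniform on $[-1,1]$, and $1-\eta(x)\asymp(1-x)^\beta$ on $[0,1)$.
- **Model $M_\infty$.** $X$ is uniform on $[-1,1]$, and $\eta(x)=1$ exactly when $x\ge\alpha_0$, for some $\alpha_0\in(0,1)$.
- **Gaussian model.** $Y$ is uniform and $X\mid Y\sim N(Y,1)$, so that $\eta=\tanh$.

We set $\alpha_0=1$ outside $M_\infty$. Thus $(0,\alpha_0)$ is the range of levels $\alpha$ whose ideal threshold lies where the labels are noisy. The scores of Section 2 include the logistic score and, for strictly increasing $\eta$, the Bayes score $1-P(y\mid x)$. No score is fitted to the data, so overfitting plays no role.

We say that the gap has **exact order $r_n$** if for every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and outside an event of probability $\varepsilon$:

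- **(I)** $|\Gamma(\alpha)|\le r_n/c$ for all $\alpha\in(0,1)$;
- **(II)** $|\Gamma(\alpha)|\ge cr_n$ for all $\alpha\in(0,\alpha_0)$ outside a set of Lebesgue measure $\varepsilon$;
- **(III)** $\Gamma(\alpha)\le-cr_n$ for a set of $\alpha$ of measure at least $c$.

By dominated convergence, (II) implies that for almost every fixed $\alpha<\alpha_0$, the ratio $\Gamma(\alpha)/r_n$ does not tend to zero in probability.

### 3.2 Exact rates

**Theorem 1.** Fix the bandwidth. In model $M_\beta$ the coverage gap has exact order

$$r_n=n^{-1/(4\beta+2)}\quad\text{for }0<\beta<\infty,\qquad r_n=1/\log n\quad\text{for }\beta=\infty.$$

For $\beta=0$, statement (I) holds with $r_n=n^{-1/2}$.

*Proof.* See Appendix B. ∎

The result shows that cleaner labels make calibration worse, and that the effect is not local. Changing $\eta$ only near $x=\pm1$ can move the rate from $n^{-1/2}$ to $1/\log n$, although the thresholds lie far from those points.

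The exponent has a simple explanation. A Gaussian kernel weights the moments of $\nu$ with factorially decreasing coefficients, so (1) matches as many moments as the constraints allow. Polynomials of degree $k$ can isolate a window of width $k^{-2}$ at the edge of the support. The sampled mass of this window fluctuates by $1/(k\sqrt n)$, whereas its minority label has mass $k^{-2\beta-2}$. Matching becomes impossible when the first quantity exceeds the second, that is, at $k\asymp1/r_n$.

We prove that $g$ then has only $O(k)$ zeros. By (3), the weights are hard labels arranged in $O(k)$ stripes, even where the true labels are noisy. These stripes produce an error of order $1/k$.

By a union bound, (I) and (II) still hold if the bandwidth is selected in any way from a fixed finite set, as in the experiments of [1]. The next result shows that unbounded support can have the same effect as noiseless labels.

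**Theorem 2.** Fix the bandwidth and consider the Gaussian model. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, statement (II) holds with $r_n=1/\log n$ with probability at least $1/2-\varepsilon$. In particular, $\mathbb E\int_0^1|\Gamma(\alpha)|\,d\alpha\ge c/\log n$.

*Proof.* See Appendix C. ∎

Reaching an average gap $\epsilon$ in this model therefore takes $e^{\Omega(1/\epsilon)}$ samples, against $O(\epsilon^{-2})$ with supervised calibration.

### 3.3 Tightness of the existing bound

In [1], the loss level $L$ is an estimate of the expected loss plus its standard deviation. We model this choice by $L=P\ell+z/\sqrt n$ for a fixed $z>0$.

**Theorem 3.** Fix the bandwidth, consider $M_\beta$ with any $\beta\in[0,\infty]$, and impose (2) with this $L$. Let $r_n=\log\log n/\log n$. There are events $\mathcal E_n$ with $\liminf\mathbb P(\mathcal E_n)>0$ on which the true labels are feasible, the gap has exact order $r_n$, and $\sup_\alpha G(\alpha)=O_P(r_n)$.

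*Proof.* See Appendix D. ∎

Hence, under the hypotheses of [1], the bound (4) cannot be replaced by $o(G)+O(n^{-1/2})$, even for the lower coverage guarantee alone. The theorem also shows that a correct constraint can be harmful. For $\beta=0$ it degrades the rate from $n^{-1/2}$ to a logarithmic one.

These results agree with the theorems of [1]. They rule out only their interpretation as a general $n^{-1/2}$ rate, since the norm needed in (4) grows with $n$ even for analytic scores.

## 4 Kernel selection

One may try to avoid the stripes by shrinking the bandwidth with $n$. Algorithm 3 of [1] selects the bandwidth from a candidate set. It first computes prediction sets from the labels predicted by the classifier, here $\operatorname{sign}(x)$. It then picks the kernel that interpolates the indicator of these sets at the calibration instances with the smallest norm.

**Theorem 4.** Consider $M_\infty$, and let $\Sigma_n$ be any deterministic set of at most $n^{1/6}$ bandwidths.

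(a) For every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, every $\sigma\in\Sigma_n$ gives $\int_0^1|\Gamma(\alpha)|\,d\alpha\ge cn^{-2/5}$.

(b) Suppose $\min\Sigma_n\le n^{-3}$, and fix $\alpha\in(\alpha_0,1)$. There is $c>0$ such that the bandwidth selected by the rule above gives $|\Gamma(\alpha)|\ge c/\log n$ with probability tending to one.

*Proof.* See Appendix E. ∎

The selection rule thus gives logarithmic rates both on a fixed grid and on a sufficiently fine one. In the first case the labels form wide stripes. In the second, the rule picks $\sigma=O(\log n/n)$, and sampling noise is absorbed by placing weight on impossible labels.

In the models $M_\beta$, these slow rates can be avoided by changing the kernel. The space of the Laplace kernel $e^{-|x-x'|}$ on $[-1,1]$ is the Sobolev space $H^1$. For that kernel, testing $\nu$ against constants and antiderivatives gives $\int|\hat F-F|\,dt\le C\|g\|+O_P(n^{-1/2})$. Feasibility of the true labels gives $\|g\|=O_P(n^{-1/2})$. The integral on the left equals the $L^1$ distance between the quantile functions, and $F$ is Lipschitz, so $\int_0^1|\Gamma|\,d\alpha=O_P(n^{-1/2})$.

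## 5 Conclusion

In the models studied, the coverage gap of Gaussian-kernel label weights is governed by the number of moments that the weights can match. That number depends on the least noisy part of the distribution and can be logarithmic in $n$. The guarantee of [1] is attained under a binding loss constraint. Without the constraint, Theorem 1 gives the best possible rates for the method.

**Limitations:** The results concern two classes in one dimension and nonrandomized scores. They are asymptotic, and no experiments are reported. They apply to exact solutions of (1), as does Theorem 2 of [1]; a finite solver tolerance may act as regularization. Statement (II) covers most levels $\alpha$ rather than one prescribed level. We do not prove matching upper bounds for Theorems 2 and 4.

## References

[1] S. Mazuelas. Split conformal classification with unsupervised calibration. NeurIPS, 2025. arXiv:2510.07185.

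[2] V. Vovk. Conditional validity of inductive conformal predictors. ACML, 2012.

[3] J. Huang, A. Smola, A. Gretton, K. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. NIPS, 2006.

[4] Y.-L. Yu and C. Szepesvári. Analysis of kernel mean matching under covariate shift. ICML, 2012.

[5] S. Laghuvarapu, R. Deb, and J. Sun. KMM-CP: Practical conformal prediction under covariate shift via selective kernel mean matching. arXiv:2603.26415, 2026.

[6] J. Flechsig and M. Pilz. Conformal prediction without knowledge of labeled calibration data. arXiv:2509.10321, 2025.

[7] X. Zhou, Z. Shi, H. Zeng, X. Xia, B. Jing, and H. Wei. Semi-supervised conformal prediction with unlabeled nonconformity score. arXiv:2505.21147, 2025.

[8] M. G. Krein and A. A. Nudel'man. *The Markov Moment Problem and Extremal Problems.* AMS, 1977.

[9] H. Mhaskar, F. Narcowich, and J. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70, 2001.

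[10] T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

[11] M. Belkin, S. Ma, and S. Mandal. To understand deep learning we need to understand kernel learning. ICML, 2018.

[12] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52, 2006.

[13] G. Mastroianni and V. Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* 16, 2000.

# Appendices

## A Auxiliary lemmas

For an interval $I$, define

$$d(I)=|(P_n-P)\mathbb I_I|+|(\tilde P_n-P)\mathbb I_I|+|(\tilde P_n-P)(Y\mathbb I_I)|,\qquad D=\sup_Id(I).$$

Then $D\ge1/n$, and $D=O_P(n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality applied to each label. By integration by parts, replacing $\mathbb I_I$ with $f\mathbb I_J$ in any of the three terms gives at most $(\sup_J|f|+\mathrm{TV}_Jf)\sup_{I\subset J}d(I)$, where $\mathrm{TV}$ denotes total variation.

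The jumps of $\hat F$ are almost surely at most $1/n$, so

$$0\le\hat F(\hat t)-(1-\alpha)\le2/n.\tag{5}$$

Since $X$ is symmetric and $\eta$ is odd, $dF(t)=(1-\eta(t))\,dP_X(t)$.

We use four standard facts.

- **(F1)** The functions $\sqrt{a^j/j!}\,x^je^{-ax^2/2}$, $j\ge0$, form an orthonormal basis of $\mathcal H$ [12]. By Cauchy–Schwarz, each $f\in\mathcal H$ is entire and satisfies $|f(z)|\le\|f\|e^{a(\operatorname{Im}z)^2}$.
- **(F2)** If a polynomial of degree $k$ is bounded by 1 on $[-1,1]$, the absolute values of its coefficients sum to at most $3^{k+1}$. This follows from its Chebyshev expansion.
- **(F3)** For $t\in[-1,1]$ and $k\ge1$, there is a polynomial $q$ of degree at most $2k$ with $0\le q\le1$ and $|q(x)-\mathbb I\{x>t\}|\le C(1+k|x-t|)^{-2}$ on $[-1,1]$. It is obtained by convolving $\mathbb I\{\cos\theta>t\}$ with the Jackson kernel. Its mean absolute error under $P_n$ and under $\tilde P_n$ is at most $C(1/k+D)$.
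- **(F4)** For $\gamma\ge0$ and every trigonometric polynomial $T$ of degree at most $k$, where $k\ge1$,
$$\int_{-\pi}^\pi(k|T|+|T'|)\big(|\sin\theta|+1/k\big)^\gamma d\theta\le C_\gamma k\int_{-\pi}^\pi|T|\,|\sin\theta|^\gamma d\theta.$$
This combines the averaged-weight equivalence and the Bernstein inequality of [13] for the doubling weight $|\sin\theta|^\gamma$.

**Lemma 1.** Let $\nu$ be a signed measure on $[-1,1]$ of total variation at most 2, let $g=\int K_0(s,\cdot)\,d\nu(s)$, and let $N\ge a$ be an even integer. Suppose that either

(i) $\|g\|^2\le4(2a)^N/N!$, or

(ii) for some real $\lambda$, the function $g(x)+\lambda x$ has at least $N$ distinct zeros in $[-1,1]$.

Then every polynomial $p$ of degree at most $N/4$ with $|p|\le1$ on $[-1,1]$ satisfies

$$\Big|\int p\,d\nu\Big|\le(C_0a/N)^{N/8},\tag{6}$$

where $C_0\ge1$ is an absolute constant. Moreover, (i) holds if $\nu$ annihilates the polynomials of degree less than $N$.

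*Proof.* All constants in this proof are absolute. Put $\mu_j=\int s^je^{-as^2/2}d\nu(s)$. We first show that

$$|\mu_j|\le C^N(a/N)^{N/4}\quad\text{for }j<N/2.\tag{7}$$

Under (i), (F1) gives $|\mu_j|\le\|g\|\sqrt{j!/a^j}\le2^{1+N/2}\sqrt{a^{N-j}/(N-j)!}$. Then (7) follows from $M!\ge(M/e)^M$ and $N-j\ge N/2$.

Under (ii), write $\Psi(x)=e^{ax^2/2}(g(x)+\lambda x)=\Psi_1(x)+\lambda\Psi_2(x)$, where

$$\Psi_1(x)=\int e^{axs-as^2/2}d\nu(s),\qquad\Psi_2(x)=xe^{ax^2/2}.$$

We have $\Psi_1^{(j)}(0)=a^j\mu_j$, and $|\Psi_1^{(j)}|\le2e^aa^j$ on $[-1,1]$. Let $R=\sqrt{N/a}\ge1$ and $N=2l+2$. The function $\Psi_2^{(N-1)}$ is even and has nonnegative Taylor coefficients, so on the real line

$$\Psi_2^{(N-1)}\ge(N-1)!\,\frac{(a/2)^l}{l!}\ge(N-1)!\,R^{2-N}.$$

By Rolle's theorem, $\Psi^{(N-1)}$ vanishes somewhere in $[-1,1]$. Therefore

$$|\lambda|\le\frac{2e^aa^{N-1}R^{N-2}}{(N-1)!}.$$

Cauchy's estimate on discs of radius $R$ gives $|\Psi_2^{(j)}|\le2e^{2N}j!\,R^{1-j}$ on $[-1,1]$. Hence, on that interval,

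$$|\lambda\Psi_2^{(j)}|\le4e^{3N}a^{N-1}R^{N-1-j}\frac{j!}{(N-1)!}.\tag{8}$$

Taking $j=N$ and using $a\le N$ shows that $|\Psi^{(N)}|\le C^Na^{N-1}$ on $[-1,1]$.

By Rolle's theorem again, $\Psi^{(j)}$ has at least $N-j$ zeros in $[-1,1]$. The interpolation remainder formula then gives $|\Psi^{(j)}(0)|\le C^Na^{N-1}/(N-j)!$. For $j<N/2$, put $M=N-1-j\ge N/2$. Combining the last bound with (8),

$$|\mu_j|\le a^{-j}\big(|\Psi^{(j)}(0)|+|\lambda\Psi_2^{(j)}(0)|\big)\le C^N\frac{(aR)^M}{M!}\le C^N\big(2e\sqrt{a/N}\big)^M.$$

This proves (7) in the second case.

For $j\le N/4$, expand $\int s^jd\nu=\sum_{h\ge0}(a/2)^h\mu_{j+2h}/h!$. By (7), the terms with $h<N/8$ contribute at most $e^{a/2}C^N(a/N)^{N/4}$. Since every $|\mu_j|\le2$, the remaining terms contribute at most

$$2(a/N)^{N/8}\sum_h\frac{(N/2)^h}{h!}=2e^{N/2}(a/N)^{N/8}.$$

Now (F2) gives (6).

For the last claim, every $f$ in the unit ball of $\mathcal H$ satisfies

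$$|f^{(N)}(x)|^2\le\partial_x^N\partial_{x'}^NK_0\big|_{x'=x}=a^N(2N-1)!!\le(2a)^NN!.$$

Subtracting the Taylor polynomial of $f$ at zero yields $|\int f\,d\nu|\le2\sqrt{(2a)^N/N!}$. Taking the supremum over $f$ gives (i). ∎

We will use the following consequence of case (ii). Suppose that some polynomial of degree at most $k$, bounded by 1 on $[-1,1]$, has $|\int p\,d\nu|\ge1/(2n)$. Then the number $N_0$ of zeros of $g+\lambda x$ in $[-1,1]$ satisfies

$$N_0\le C(k+a+\log n)\tag{9}$$

with $C$ absolute. For fixed $a$, it also satisfies $N_0\le C(k+\log n/\log\log n)$.

**Lemma 2.** In model $M_\beta$, suppose that condition (i) of Lemma 1 holds with an even $N\ge\max(8,eC_0a)$. Then

$$\sup_\alpha|\Gamma(\alpha)|\le C(1/N+D),\qquad\Big|\int_0^1\Gamma(\alpha)\,d\alpha\Big|\le C(e^{-N/8}+D).$$

*Proof.* The right side of (6) is at most $e^{-N/8}$. Applying (F3) with $k=\lfloor N/8\rfloor$ gives $|\nu(I)|\le C(1/N+D)$ for every interval $I$. We have

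$$\hat F(t)=\frac1n\sum_i\Big(\frac{1+u_i}2\mathbb I\{X_i\ge-t\}+\frac{1-u_i}2\mathbb I\{X_i\le t\}\Big)$$

and $n^{-1}\sum_iu_i\mathbb I_I(X_i)=\tilde P_n(Y\mathbb I_I)-\nu(I)$. Hence $\sup|\hat F-F|\le\sup_I|\nu(I)|+2D$, and the first claim follows from (5).

Since $\hat t$ is a quantile of $\hat F$, a change of variables gives $\int_0^1\Gamma\,d\alpha=\int F\,d\hat F-1/2+O(1/n)$. On $[-1,1]$ we have $F(x)-F(-x)=x$. Thus $F(-yx)=F_e(x)-yx/2$, where $F_e$ is the even part of $F$. It follows that

$$\int F\,d\hat F=P_nF_e-\tfrac12\tilde P_n(YX)+\tfrac12\int x\,d\nu,\qquad\tfrac12=\mathbb EF(-YX)=PF_e-\tfrac12P(YX).$$

Subtracting, and applying (6) to $p(x)=x$, gives the second claim. ∎

**Lemma 3.** Consider any of the three models. Suppose that $N$ points divide the line into open intervals on each of which all the $u_i$ equal $1$ or all equal $-1$. Then for every $\varepsilon,\xi>0$,

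$$\operatorname{Leb}\{\alpha\in(0,\alpha_0):|\Gamma(\alpha)|\le\xi\}\le\varepsilon+C_\varepsilon(N+1)(\xi+D),$$

where $C_\varepsilon$ depends only on $\varepsilon$ and $P$.

*Proof.* Let $\mathcal T=\{t:\gamma\le|\eta(t)|\le1-\gamma\}$, a symmetric union of two intervals in the support. Choose $\gamma>0$ so small that $P_X(\mathcal T)\ge\alpha_0-\varepsilon$.

The set $\{1-F(t):t\notin\mathcal T\}$ consists of three intervals of total length at most $1-\alpha_0+\varepsilon$, and it contains $(\alpha_0,1)$. Thus the levels $\alpha<\alpha_0$ with $|\Gamma(\alpha)|\le\xi$ and $\hat t\notin\mathcal T$ have measure at most $\varepsilon+6\xi$.

Cut $\mathcal T$ at the $N$ points and their negatives. This gives at most $4N+2$ pieces, counting the cut points themselves. For $t<t'$ in the same piece,

$$\hat F(t')-\hat F(t)=j_1P_n((t,t'])+j_2P_n([-t',-t))$$

with $j_1,j_2\in\{0,1\}$. By the symmetry of $X$, the increment of $\hat F-F$ over $(t,t']$ is within $2D$ of

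$$\int_t^{t'}(j_1+j_2-1+\eta)\,dP_X.$$

The integrand has constant sign and absolute value at least $\gamma$.

Now suppose that $\alpha,\alpha'$ both have $|\Gamma|\le\xi$, and that their thresholds $t\le t'$ lie in the same piece. By (5), $|\hat F-F|\le\xi+2/n$ at both thresholds. Hence $\gamma P_X([t,t'])\le2\xi+4/n+2D$, and

$$|\alpha-\alpha'|\le2\xi+2P_X([t,t'])\le C(\xi+D)/\gamma.$$

Summing over the pieces completes the proof. ∎

## B Proof of Theorem 1

The next two lemmas locate the degree at which moment matching becomes impossible.

**Lemma 4.** Let $\beta\in[0,\infty]$ and $\varepsilon>0$. There is $c>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, some $u\in[-1,1]^n$ makes $\nu$ annihilate all polynomials of degree at most $k=\lfloor c/r_n\rfloor$.

*Proof.* The moment vectors of the measures $n^{-1}\sum_iu_i\delta_{X_i}$ form a compact convex set with support function $p\mapsto P_n|p|$. By separation, it suffices to show that $\tilde P_n(Yp)\le P_n|p|$ for all $p$ of degree at most $k$. This follows if

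$$|(\tilde P_n-P)(Yp)|+\big|(P_n-P)|p|\big|\le P\big[(1-|\eta|)|p|\big].\tag{10}$$

*Case $\beta<\infty$.* Take $c\le1$, so that $k^2\le n$. Partition $[-1,1]$ into the images $I_1,\dots,I_k$ of $k$ equal subintervals of $[0,\pi]$ under $x=\cos\theta$. Put $j_*=\min(j,k+1-j)$, so that $P_X(I_j)\le Cj_*/k^2$.

Let $d_j=\sup_{I\subset I_j}d(I)$, and let $n_j$ be the number of calibration instances in $I_j$. Symmetrization and Doob's inequality for the ordered Rademacher sums give

$$\mathbb Ed_j^4\le Cn^{-4}\,\mathbb En_j^2\le Cj_*^2/(k^4n^2).$$

Thus $d_j>Aj_*/(k\sqrt n)$ has probability at most $C/(A^4j_*^2)$. For a large constant $A$, with probability at least $1-\varepsilon$ this occurs for no $j$.

Let $T(\theta)=p(\cos\theta)$. On the $j$th subinterval, $j_*/k\le C(\sin\theta+1/k)$. Also,

$$\sup_{I_j}|p|+\mathrm{TV}_{I_j}p\le C\int(k|T|+|T'|)\,d\theta,$$

where the integral is over that subinterval, and the same bound holds for $|p|$ in place of $p$. Hence the left side of (10) is at most

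$$\frac{CA}{\sqrt n}\int_0^\pi(k|T|+|T'|)\Big(\sin\theta+\frac1k\Big)d\theta\le\frac{CAk^{2\beta+1}}{\sqrt n}\int_0^\pi|T|\sin^{2\beta+1}\theta\,d\theta.$$

Here we used $1\le k^{2\beta}(\sin\theta+1/k)^{2\beta}$ and then (F4).

Since $1-|x|\ge(\sin^2\theta)/2$, the right side of (10) is at least a fixed multiple of the last integral. Finally, $k^{2\beta+1}\le c^{2\beta+1}\sqrt n$, so (10) holds for small $c$.

*Case $\beta=\infty$.* Let $\|p\|_\infty$ be the maximum of $|p|$ on $[-1,1]$. The left side of (10) is at most $2D(1+2k)\|p\|_\infty$. The right side is at least a fixed multiple of $\int_{-\alpha_0/2}^{\alpha_0/2}|p|$. Expanding $p$ in the Legendre polynomials of this smaller interval shows that the integral is at least $C^{-k}\|p\|_\infty$. Since $D=O_P(n^{-1/2})$, (10) holds for $k\le c\log n$ with $c$ small. ∎

**Lemma 5.** Let $\beta\in(0,\infty]$ and $\varepsilon>0$. For large $n$, with probability at least $1-\varepsilon$, there is a polynomial $p$ of degree at most $C/r_n$ such that $0\le p\le1$ on $[-1,1]$ and $\int p\,d\nu\ge1/n$ for every $u\in[-1,1]^n$.

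*Proof.* For $p\ge0$ and every $u$,

$$\int p\,d\nu\ge(\tilde P_n-P_n)p-\tilde P_n[(1-Y)p].\tag{11}$$

The first term is centered, with standard deviation $s(p)=\sqrt{2\operatorname{Var}p(X)/n}$. We construct $J$ polynomials for which the first terms are nearly independent and the second terms are negligible.

*Case $\beta<\infty$.* Fix an integer $h>\beta+1$ and define

$$p_k(\cos\theta)=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^{2h}.$$

This polynomial has degree $h(k-1)$. It is bounded below by a constant for $\theta\le1/k$, and above by $\min\{1,(\pi/k\theta)^{2h}\}$. Integrating against $\frac12\sin\theta\,d\theta$ gives, for large $k$,

$$Pp_k\le Ck^{-2},\qquad\operatorname{Var}p_k\asymp k^{-2},\qquad P[(1-\eta)p_k]\le Ck^{-2\beta-2}.$$

For $k<k'$, the covariance of $p_k$ and $p_{k'}$ is at most $Pp_{k'}$ in absolute value. Their correlation is therefore $O(k/k')$.

Take $k=A^j\lceil1/r_n\rceil$ for $j=1,\dots,J$, with $A$ a large integer. The pairwise correlations are $O(1/A)$. The second term in (11) has mean $O(s(p_k)/A)$. Neither implied constant depends on $A$. By Markov's inequality, all $J$ second terms are at most $s(p_k)/2$, except with probability $O(J/A)$.

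Since $\beta>0$, we have $k=o(\sqrt n)$, so the standardized summands of the first terms tend uniformly to zero. The multivariate central limit theorem then applies along every subsequence on which the correlations converge. The probability that every first term is at most $s(p_k)$ thus has limit superior at most $\Phi(1)^J+o_A(1)$. Here $\Phi$ is the normal distribution function, and $o_A(1)\to0$ as $A\to\infty$.

Choose $J$ large and then $A$ large. With probability at least $1-\varepsilon$, one of the polynomials satisfies $\int p_k\,d\nu\ge s(p_k)/2\ge c/(k\sqrt n)\ge1/n$.

*Case $\beta=\infty$.* Take distinct points $x_1,\dots,x_J\in(\alpha_0,1)$ and the polynomials $(1-(x-x_j)^2/4)^k$, with $k=\lceil A\log n\rceil$. For large $A$ they are at most $n^{-2}$ on $[-1,\alpha_0]$, so the second term in (11) is at most $2n^{-2}$. Their variances have order $k^{-1/2}$, and their covariances are $O(1/k)$. The same central limit argument completes the proof. ∎

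We now prove the theorem, applying the lemmas with $\varepsilon$ reduced by a constant factor.

*Statement (I).* The weights from Lemma 4 satisfy condition (i) of Lemma 1 with an even $N\asymp1/r_n$. The solution of (1) has no larger norm, so it satisfies (i) too. Lemma 2 gives (I). For $\beta>0$, it also gives $\int_0^1\Gamma\,d\alpha=o(r_n)$ outside an event of arbitrarily small probability.

*Statement (II).* Let $\beta>0$. By Lemma 5 and (9), $g$ has at most $C/r_n$ zeros in $[-1,1]$. By (3), these zeros satisfy the hypothesis of Lemma 3. Since $D/r_n\to0$ in probability, taking $\xi=cr_n$ with $c$ small gives (II).

*Statement (III).* Statement (II) gives $\int|\Gamma|\ge cr_n$. Since $\int\Gamma=o(r_n)$, the negative part of $\Gamma$ has integral at least $cr_n/3$. By (I), it must be of order $r_n$ on a set whose measure is bounded below. ∎

## C Proof of Theorem 2

Let $x_1,\dots,x_{2n}$ be the pooled instances, and let $R=\max_i|x_i|$. With probability tending to one, $1\le R\le2\sqrt{\log n}$.

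The hazard rate of $|X|$ at $x$ is at most $2+x$, and hence at most $3R$ on $[0,R]$. Let $E_i$ be the cumulative hazard evaluated at $|x_i|$. These variables are i.i.d. standard exponential, and $E_{\max}-E_i\le3R(R-|x_i|)$. For $A>1$ and $k=\lceil6A\log n\rceil$, we obtain

$$(x_i/R)^{2k}\le e^{-2k(R-|x_i|)/R}\le e^{-A(E_{\max}-E_i)}.$$

The successive spacings below $E_{\max}$ are independent exponentials with rates $1,2,\dots$. Thus the sum of the right sides over the nonmaximal instances has expectation at most

$$\sum_{j\ge1}\prod_{l=1}^j\frac l{l+A}=\frac1{A-1}.$$

For large $A$, the sum is at most $1/2$ with probability at least $1-\varepsilon/2$.

The maximum is attained by a training instance with probability $1/2$. When both events occur, $|\int(x/R)^{2k}d\nu|\ge1/(2n)$ for every $u$.

Rescaling $[-R,R]$ to $[-1,1]$ replaces $a$ by $aR^2\le4a\log n$. By (9), $g$ then has $O(\log n)$ zeros in $[-R,R]$. The result follows from (3) and Lemma 3 with $\xi=c/\log n$. ∎

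## D Proof of Theorem 3

Put $b^*=n^{-1}\sum_iY_iX_i$ and $\tilde b=\tilde P_n(YX)$, and let

$$\mathcal E_n=\{\tilde b+1/n\le b\le b^*\}.$$

The variable $\sqrt n(b^*-b)=2\sqrt n\,(L-n^{-1}\sum_i\ell(X_i,Y_i))$ is asymptotically normal with mean $2z>0$. The variable $\sqrt n(b-P(YX))$ is $O_P(1)$. Both depend only on the calibration pairs. They are therefore independent of $\sqrt n(\tilde b-P(YX))$, which has a nondegenerate normal limit. Hence $\liminf\mathbb P(\mathcal E_n)>0$.

On $\mathcal E_n$ the true labels are feasible. Their objective satisfies $\mathbb E\|g\|^2\le2/n$. Thus the solution has $\|g\|^2\le n^{-1/2}$ on $\mathcal E_n$, outside an event of vanishing probability. Condition (i) of Lemma 1 then holds with an even $N\sim\log n/(3\log\log n)$. Lemma 2 gives (I) and $\int\Gamma=o(r_n)$.

On $\mathcal E_n$, every feasible $u$ also satisfies $\int x\,d\nu\le\tilde b-b\le-1/n$. By the fixed-bandwidth form of (9), $g+\lambda x$ has $O(1/r_n)$ zeros in $[-1,1]$. Statements (II) and (III) follow as in Appendix B.

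It remains to bound (4). For each $y$, the function $\mathbb I\{y\in\mathcal C(x)\}$ is the indicator of a half-line. Let $q_y$ be its approximation from (F3), with $k=\lfloor\log n/(10\log\log n)\rfloor$, and set

$$f_y(x)=q_y(x)\,e^{-ax^2/2}\sum_{l\le k}\frac{(ax^2/2)^l}{l!}.$$

Then $|f_y-q_y|\le C/k$ on $[-1,1]$. The polynomial factor of $f_y$ has degree at most $4k$, so (F1) and (F2) give $\|f_y\|\le(Ck)^{2k}\le n^{1/4}$ for large $n$. Therefore $G(\alpha)\le C(1/k+D+n^{-1/4})$ for all $\alpha$. ∎

## E Proof of Theorem 4

**Large bandwidths.** Suppose $\sigma\ge n^{-1/5}$. The polynomial from Lemma 5 works for every $u$, and hence for all bandwidths at once. By (9), $g$ has $O(n^{2/5})$ zeros in $[-1,1]$. Lemma 3 with $\xi=cn^{-2/5}$ proves (a) for these bandwidths.

**Weight on impossible labels.** Now let $\sigma\le n^{-1/5}$, fix $\alpha_0<x_1<x_2<1$, and define

$$V=\frac1n\sum_{X_i\ge x_1}w_i(-1).$$

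We claim that, with probability $1-O(n^{-1/5})$ uniformly in $\sigma$,

$$V\ge c\,\frac{\sqrt{1+n\sigma}}{n\sigma+\log n}.\tag{12}$$

Set

$$W_i=\sum_l\big[K_0(X_l,X_i)-K_0(\tilde X_l,X_i)\big],\qquad\Lambda=\sup_x\sum_l\big[K_0(X_l,x)+K_0(\tilde X_l,x)\big].$$

By the definition of $g$, we have $ng(X_i)\le-W_i+2\sum_lw_l(-1)K_0(X_l,X_i)$. If $g(X_i)<0$, then $w_i(-1)=1$ by (3). So, whatever the sign of $g(X_i)$,

$$(W_i)_+\le\Lambda w_i(-1)+2\sum_lw_l(-1)K_0(X_l,X_i).$$

Sum this inequality over the indices with $X_i\ge x_2$. The terms with $X_l<x_1$ total at most $2n^2e^{-a(x_2-x_1)^2/2}\le1$ for large $n$. Hence

$$U:=\sum_{X_i\ge x_2}(W_i)_+\le3n\Lambda V+1.\tag{13}$$

Partition $[-1,1]$ into intervals of length comparable to $\sigma+\log n/n$, and apply Chernoff's bound to their counts. This gives $\Lambda\le C(n\sigma+\log n)$ with probability at least $1-n^{-2}$. Since $\Lambda\le2n$, it also gives $\mathbb E\Lambda^2\le C(n\sigma+\log n)^2$.

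Given $X_i$, the term $l=i$ of $W_i$ is nonnegative and has mean at least $1/2$. The other terms are independent and symmetric, with variance of order $\sigma$ and fourth moment $O(\sigma)$. When $n\sigma\ge1$, comparing second and fourth moments shows that the positive part of their sum has mean at least $c\sqrt{n\sigma}$. Thus $\mathbb EU\ge cn\sqrt{1+n\sigma}$ in all cases.

Resampling one pair $(X_l,\tilde X_l)$ changes $U$ by at most $3(\Lambda+\Lambda')$, where $\Lambda'$ is the value of $\Lambda$ after resampling. The Efron–Stein and Chebyshev inequalities give

$$\mathbb P\{U<\mathbb EU/2\}\le C\,\frac{(n\sigma+\log n)^2}{n(1+n\sigma)}\le Cn^{-1/5}.$$

Together with (13), this proves (12). By a union bound, (12) holds for all $\sigma\le n^{-1/5}$ in $\Sigma_n$ with probability tending to one. In particular, $V\ge cn^{-2/5}$ for all of them.

**Effect on coverage.** For $\tau\in[\alpha_0,1]$ we have $F(-\tau)=1-\tau$. Let $\alpha\in(\alpha_0,x_1)$, and suppose that $|\Gamma(\alpha)|<\min(\alpha-\alpha_0,x_1-\alpha)$. Then $\hat t=-\tau$ for some $\tau\in(\alpha_0,x_1)$, and

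$$1-\alpha\le\hat F(-\tau)\le P_n(|X|\ge\tau)-V\le F(-\tau)+2D-V.$$

Consequently, for every $\alpha\in(\alpha_0,x_1)$,

$$|\Gamma(\alpha)|\ge\min\{\alpha-\alpha_0,\ x_1-\alpha,\ V-2D\}.\tag{14}$$

Integrating over $\alpha$ completes the proof of (a).

**The selected bandwidth.** The preliminary prediction sets are $\{y:yx\ge\tau\}$, where $\tau\to\alpha$ in probability. Let $\rho=C_1\log n/n$ for a large constant $C_1$. With probability tending to one, the calibration instances are $n^{-5/2}$-separated, and every subinterval of $[-1,1]$ of length $\rho$ contains at least $2\log n$ of them.

For $\sigma\le n^{-3}$, the off-diagonal entries of the kernel matrix are at most $e^{-n/2}$. Its smallest eigenvalue is thus at least $1/2$, and the squared interpolation norm is at most $4n$.

For $\sigma\ge\rho$, let $f$ be the interpolant for the label $1$, and let $x^*$ be the smallest calibration instance with $x^*\ge\tau$. Then $f(x^*)=1$, and $f$ has at least $2\log n$ zeros in $[x^*-\rho,x^*)$. Jensen's formula on the disc of radius $e\rho$ about $x^*$, together with (F1), gives

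$$2\log n\le\log\|f\|+e^2.$$

Hence $\|f\|^2>4n$ for large $n$, and this bandwidth is not selected.

The selected bandwidth is therefore smaller than $\rho$, so (12) gives $V\ge c/\log n$. Choosing $x_1\in(\alpha,1)$ in (14) proves (b). ∎
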